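\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\bT{\mathbb{T}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\cU{\mathcal{U}}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}

\begin{document}
\title{Ergodic BSDEs with jumps and\\ quasi-periodic time dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Fedyashov studied ergodic BSDEs over a semilinear Ornstein--Uhlenbeck process with L\'evy noise and time-periodic coefficients. We determine which incommensurable frequencies can be added without losing the existence of solutions of at most quadratic growth. The Wiener part is nondegenerate, and the linear part and the noise coefficient keep period one. The new frequencies enter through the driver and through the bounded drift, which is $C^{1,1}$ in the new phases. For general Lipschitz drivers with the comparison property, no frequency can be added. For semiconcave drivers, which arise in optimal control, existence holds for all data if and only if there is a single new frequency and its continued fraction denominators satisfy $\sum q_{j+1}/q_j^2<\infty$. For $C^{1,1}$ drivers the condition becomes $\sum (q_{j+1}/q_j^2)^2<\infty$. The existence results hold in Hilbert space. The counterexamples are scalar, and their drivers do not depend on time.
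\end{abstract}

\section{Introduction}

Ergodic BSDEs (EBSDEs) were introduced by Fuhrman, Hu and Tessitore \cite{FHT} to treat control problems with a long-run average cost. Debussche, Hu and Tessitore \cite{DHT} solved them for weakly dissipative dynamics, and Hu, Madec and Richou \cite{HMR} related them to finite horizon problems. Cohen and Fedyashov \cite{CF} added jumps and periodic time dependence, with seasonal models in mind. For recent work on time-inhomogeneous and path-dependent ergodic control see \cite{MZ} and \cite{LLT}.

A model may have several cycles with no common period, and we ask how far the existence theorem of \cite{CF} extends to this case. Let the frequencies $1,\rho_1,\dots,\rho_k$ be rationally independent, and let $\theta_t=\theta+\rho t\in\bT^k$ be the phases of the $k\geq1$ new cycles. The forward process is
\begin{equation}\label{SDE}
dX_t=\big(A(t)X_t+F(t,\theta_t,X_t)\big)dt+G(t)dL_t,\qquad X_0=x,
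\end{equation}
where the explicit dependence on $t$ is $1$-periodic. The EBSDE is
\begin{equation}\label{EBSDE}
\begin{split}
Y_t=Y_T&+\int_t^T\big[f(s,\theta_s,X_s,Z_s,U_s)-\lambda\big]ds\\
&-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int U_s(y)\tilde N(ds,dy),\qquad 0\leq t\leq T<\infty.
\end{split}
\end{equation}
We look for solutions in the class used in \cite{CF}, that is, with
\begin{equation}\label{growth}
|Y_t|\leq c\,(1+|X_t|^2)\quad\text{for all }t\geq0,
\end{equation}
where $c$ may depend on $(\theta,x)$.

We assume that the linear part is exponentially stable, that $L$ has a nondegenerate Wiener part and square integrable jumps, and that $F$ is bounded, Lipschitz, and $C^{1,1}$ in $\theta$. The driver is bounded at $(z,u)=0$, Lipschitz in $(z,u)$ and in $\theta$, and has the comparison property (Assumptions \ref{a:forward} and \ref{a:driver}). For $k=1$, let $q_j$ be the denominators of the convergents of $\rho$. Our main result, Theorem \ref{t:main}, is the following classification.

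\begin{center}
\begin{tabular}{l|l}
Drivers & A solution exists for all data if and only if\\ \hline
general & (never)\\
semiconcave & $k=1$ and $\sum_j q_{j+1}/q_j^2<\infty$\\
$C^{1,1}$ & $k=1$ and $\sum_j (q_{j+1}/q_j^2)^2<\infty$
\end{tabular}
\end{center}

Thus the theorem of \cite{CF} cannot accommodate any second frequency, not even the golden mean. Control problems can accommodate almost every second frequency, but not every Diophantine one, and never a third. Problems with two actions already need the stronger of the two summability conditions. We also find the worst-case growth exponent of the difference between the value with horizon $n$ and $\lambda n$. For badly approximable $\rho$ and $k>r$ it is $1-r/k$, where $r=1$ for general drivers and $r=2$ for semiconcave ones.

The problem reduces to the equation $g-\lambda=\varphi-\varphi(\cdot+\rho)$, where $g(\theta)$ is the cost of one period. This equation is classical, and continued fraction conditions for explicit functions $g$ are familiar; see Herman \cite{Herman} and Hellekalek and Larcher \cite{HL}, and \cite{TZZ} for recent results on rates. Correctors and rates have also been studied for equations that are almost periodic in space \cite{LS,AGK,HTZ}. We do not know of an earlier necessary and sufficient frequency condition for EBSDEs or for ergodic stochastic control.

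There are two difficulties. First, $g$ is defined implicitly, and even for concave drivers our estimates only show that it is Lipschitz. This is not enough for any $\rho$. We prove instead that the value with horizon $n$ is semiconcave in $\theta$ with a constant \emph{linear} in $n$, and we use a different horizon for each Fourier mode. (Semiconcavity over a fixed horizon is classical, see \cite{YZ}.) Second, the driver in \cite{CF} does not depend on time, so a counterexample cannot just insert a bad function of $\theta$ as a running cost. We construct a scalar model in which the driver recovers the phase from the jump integrand $U$.

Section 2 fixes notation. Section 3 proves a contraction estimate for the forward process, and Section 4 contains the existence results. The counterexamples and the classification are in Section 5. Section 6 applies the results to ergodic control.

\section{Notation and preliminaries}

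Let $H$ be a separable real Hilbert space. Let $W$ be a cylindrical Wiener process on $H$, and $N$ an independent Poisson random measure with compensator $\nu(dy)dt$, where $\int_H|y|^2\nu(dy)<\infty$. We use the augmented filtration of $(W,N)$ and put $dL=dW+\int y\,\tilde N(dt,dy)$. Pairs $p=(z,u)$ belong to the Hilbert space $E=H\times L^2(\nu)$. For a process $p=(Z,U)$ we write
\[
p_t\,dM_t=Z_t\,dW_t+\int U_t(y)\tilde N(dt,dy).
\]

\begin{remark}
We take $W$ cylindrical, as in \cite{DHT}, so that a change of measure can shift the drift in every direction. The paper \cite{CF} is written for a $Q$-Wiener process. In finite dimensions with $Q$ invertible, the two differ only by the choice of inner product.
\end{remark}

Constants $K>0$ and $-1<C_1\leq0\leq C_2$ are fixed, with $K$ large enough for the data at hand. The letters $C$ and $c$ denote positive constants that do not depend on the horizon, the initial condition or the change of measure.

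\begin{definition}
A measure $\bQ$ is admissible on a bounded time interval if
\[
\frac{d\bQ}{d\bP}=\cE\Big(\int b\,dW+\iint\gamma\,d\tilde N\Big)
\]
for predictable $b,\gamma$ with $|b_t|\leq K$ and $C_1(1\wedge|y|)\leq\gamma_t(y)\leq C_2(1\wedge|y|)$.
\end{definition}

The stochastic exponential of a martingale whose predictable bracket grows at rate at most $C$ has second moment at most $e^{Ct}$, by Gr\"onwall's lemma. In particular these densities are square integrable. By Girsanov's theorem \cite{CE}, under $\bQ$ the process $W^\bQ=W-\int b\,dt$ is a Wiener process and $N$ has compensator $(1+\gamma)\nu(dy)dt$. We write $\tilde N^\bQ$ for the compensated measure.

Let $\bT=\bR/\bZ$ and $e(a)=e^{2\pi ia}$, and let $\|a\|$ be the distance from $a$ to $\bZ$. Throughout, $m\cdot\rho\notin\bZ$ for all $m\in\bZ^k\setminus\{0\}$. For a function $g$ on $\bT^k$ put
\[
\Sigma_ng(\theta)=\sum_{j=0}^{n-1}g(\theta+j\rho),\qquad
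\Delta_hg(\theta)=g(\theta+h)+g(\theta-h)-2g(\theta).
\]
A continuous $g$ is \emph{semiconcave} if $\Delta_hg\leq C|h|^2$, and is then Lipschitz. It is $C^{1,1}$ if and only if $|\Delta_hg|\leq C|h|^2$. We call $g$ a \emph{coboundary} if $g-\int g=\varphi-\varphi(\cdot+\rho)$ for some continuous $\varphi$. For continuous $g$, the averages $\Sigma_ng/n$ converge uniformly to $\int g$, and we have the following theorem of Gottschalk and Hedlund \cite{GH}.

\begin{lemma}\label{l:GH}
If $g$ is continuous and $\sup_n|\Sigma_ng(\theta)-an|<\infty$ for some $\theta$ and some $a\in\bR$, then $a=\int g$ and $g$ is a coboundary.
\end{lemma}

We use three facts on Diophantine approximation, see \cite[Chapters I and V]{Cassels}.
\begin{itemize}
\item For $k=1$, the $q_j$ grow at least geometrically, and
\begin{equation}\label{cf}
\|q_j\rho\|<\frac1{q_{j+1}},\qquad \|m\rho\|\geq\frac1{2q_{j+1}}\quad\text{for }0<|m|<q_{j+1}.
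\end{equation}
\item (Dirichlet) For every $J\geq1$ there is $m\neq0$ with $|m|\leq CJ^{1/k}$ and $\|m\cdot\rho\|\leq1/J$. Hence $\|m\cdot\rho\|\leq C|m|^{-k}$ for infinitely many $m$.
\item If $\rho$ is \emph{badly approximable}, that is $\inf_{m\neq0}|m|^k\|m\cdot\rho\|>0$, then the points $j\rho$, $0\leq j\leq J$, are $CJ^{-1/k}$-dense in $\bT^k$.
\end{itemize}

\section{The forward SDE}

\subsection{Setting}

\begin{assumption}\label{a:forward}
\begin{enumerate}[(i)]
\item $A$ generates a strongly continuous evolution family $\cU$ with $\cU(t+1,s+1)=\cU(t,s)$ and $\|\cU(t,s)\|_{op}\leq M_0e^{-\mu(t-s)}$, where $\mu>0$.
\item $G$ is strongly continuous and $1$-periodic, $G$ and $G^{-1}$ are uniformly bounded, and $\sup_t\int_0^t\|\cU(t,s)G(s)\|_{HS}^2\,ds<\infty$.
\item $F:\bT\times\bT^k\times H\to H$ is bounded and continuous, and Lipschitz in $(\theta,x)$ uniformly in $t$. Its second differences in $\theta$ satisfy $|\Delta_hF|\leq C|h|^2$.
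\end{enumerate}
\end{assumption}

Equation (\ref{SDE}) then has a unique mild solution. We write $R^x$ for the solution with $F=0$. It does not depend on $\theta$.

\begin{lemma}\label{l:moment}
For every admissible $\bQ$ we have $(\bE^\bQ|R^x_t|^2)^{1/2}\leq M_0e^{-\mu t}|x|+C$. The same bound holds for $X$, and for other starting times.
\end{lemma}
\begin{proof}
Under $\bQ$,
\[
\begin{split}
R^x_t=\cU(t,0)x&+\int_0^t\cU(t,s)G(s)\Big(b_s+\int y\gamma_s(y)\nu(dy)\Big)ds\\
&+\int_0^t\cU(t,s)G(s)\Big(dW^\bQ_s+\int y\,\tilde N^\bQ(ds,dy)\Big).
\end{split}
\]
The first integral is bounded because $|y|(1\wedge|y|)\leq|y|^2$. The second is bounded in $L^2(\bQ)$ by the It\^o isometry. Finally, $|X_t-R^x_t|\leq M_0\sup|F|/\mu$.
\end{proof}

\subsection{Contraction estimate}

Fix an integer $n_0\geq1$ with $M_0e^{-\mu n_0}\leq1/2$. By Lemma \ref{l:moment} there is $C_0>0$ such that
\begin{equation}\label{lyap}
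\bE^\bQ|R^x_{n_0}|^r\leq\tfrac12|x|^r+C_0,\qquad r=1,2.
\end{equation}

\begin{lemma}\label{l:overlap}
There is $\epsilon\in(0,1)$ such that, for $|x|,|y|\leq1+8C_0$, admissible $\bQ,\bQ'$ and Borel $B\subset H$,
\[
\bQ(R^x_{n_0}\in B)+\bQ'(R^y_{n_0}\notin B)\geq\epsilon.
\]
\end{lemma}
\begin{proof}
Let $\bP^x$ have density $\cE(\int b^x dW)$, where $b^x_t=-G(t)^{-1}\cU(t,0)x/n_0$. This drift cancels the initial condition at time $n_0$. So the law $\sigma$ of $R^x_{n_0}$ under $\bP^x$ does not depend on $x$. The density
\[
\frac{d\bP^x}{d\bQ}=\cE\Big(\int(b^x-b)\,dW^\bQ-\iint\frac{\gamma}{1+\gamma}\,d\tilde N^\bQ\Big)
\]
is bounded in $L^2(\bQ)$, so Cauchy--Schwarz gives $\sigma(B)^2\leq C\bQ(R^x_{n_0}\in B)$. Similarly $(1-\sigma(B))^2\leq C\bQ'(R^y_{n_0}\notin B)$. The two left sides add up to at least $1/2$.
\end{proof}

For $\psi:\bT^k\times H\to\bR$ define
\[
[\psi]_r=\sup_{\theta,x,y}\frac{|\psi(\theta,x)-\psi(\theta,y)|}{1+|x|^r+|y|^r}.
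\]
The next result uses Hairer and Mattingly's proof of Harris' theorem \cite{HM}. That proof allows the measure to depend arbitrarily on the starting point.

\begin{proposition}\label{p:contract}
Let $r\in\{1,2\}$ and $\eta\geq0$. Let $\psi_n$, $n\geq0$, be continuous functions with $[\psi_0]_r<\infty$. Suppose that for all $n,\theta,x$ and $1\leq i\leq n\wedge n_0$ there is an admissible $\bQ$ with
\begin{equation}\label{almost}
\big|\psi_n(\theta,x)-\bE^\bQ\psi_{n-i}(\theta+i\rho,R^x_i)\big|\leq\eta(1+|x|^r).
\end{equation}
Then
\[
[\psi_n]_r+\sup_\theta|\psi_{n+1}(\theta,0)-\psi_n(\theta+\rho,0)|\leq C\big(\eta+e^{-cn}[\psi_0]_r\big).
\]
\end{proposition}
\begin{proof}
Put $a=\epsilon/(2C_0)$ and $s=|x|^r+|y|^r$. Let $[\cdot]_*$ be the equivalent seminorm with denominator $2+as$. Let $(\xi,\xi')$ be a maximal coupling of the laws of $R^x_{n_0}$ under $\bQ$ and of $R^y_{n_0}$ under $\bQ'$. By (\ref{lyap}),
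\[
\big|\bE^\bQ\psi(\theta,R^x_{n_0})-\bE^{\bQ'}\psi(\theta,R^y_{n_0})\big|
\leq[\psi]_*\big(2\Pr(\xi\neq\xi')+as/2+2aC_0\big).
\]
If $s\geq8C_0$, the last bracket is at most $2+3as/4$. If $s<8C_0$, Lemma \ref{l:overlap} gives $\Pr(\xi\neq\xi')\leq1-\epsilon$, and the bracket is at most $2-\epsilon+as/2$. In both cases it is at most $\vartheta(2+as)$ for a fixed $\vartheta<1$.

Thus (\ref{almost}) gives $[\psi_n]_*\leq\vartheta[\psi_{n-n_0}]_*+C\eta$ for $n\geq n_0$. For $1\leq n<n_0$, taking $i=n$ and using Lemma \ref{l:moment} gives $[\psi_n]_*\leq C[\psi_0]_*+C\eta$. This proves the bound on $[\psi_n]_r$. By (\ref{almost}) with $i=1$ and $x=0$, the other term is at most $\eta+C[\psi_n]_r$.
\end{proof}

\section{Backward SDEs}

We first estimate finite horizon values as functions of the phase, and then pass to the EBSDE. Arguments of $f$ that are held fixed are omitted.

\begin{assumption}\label{a:driver}
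The driver $f:\bT\times\bT^k\times H\times E\to\bR$ is continuous, $|f(t,\theta,x,0)|\leq K$, and
\begin{gather*}
|f(p)-f(p')|\leq K|p-p'|,\qquad |f(\theta+h,p)-f(\theta,p)|\leq K|h|(1+|p|),\\
f(z,u)-f(z,u')\leq\int\big(C_2(u-u')^+-C_1(u-u')^-\big)(1\wedge|y|)\,\nu(dy).
\end{gather*}
\end{assumption}

The last line is the comparison condition of Royer \cite{Royer}, which is also assumed in \cite{CF}.

\begin{definition}\label{d:classes}
The driver is semiconcave if, with $\bar p=(p^++p^-)/2$,
\begin{equation}\label{semi}
\begin{split}
f(\theta+h,p^+)&+f(\theta-h,p^-)-2f(\theta,\bar p)\\
&\leq K\big(|h|^2(1+|p^+|^2+|p^-|^2)+|p^+-p^-|^2\big).
\end{split}
\end{equation}
It is $C^{1,1}$ if this bound holds for the absolute value of the left side. It is autonomous if it does not depend on $(t,\theta)$.
\end{definition}

For example, an autonomous driver that is concave in $p$ is semiconcave. The drift $F$ can be moved into the driver by setting
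\[
\tilde f=f+\langle z,G^{-1}F\rangle.
\]
The new term contributes
\begin{equation}\label{Fterm}
\langle\bar z,G^{-1}\Delta_hF\rangle+\tfrac12\big\langle z^+-z^-,G^{-1}(F(\theta+h)-F(\theta-h))\big\rangle
\end{equation}
to the left side of (\ref{semi}). This is bounded in absolute value by $C(|h|^2|\bar z|+|h||z^+-z^-|)$. After enlarging $K$, the driver $\tilde f$ therefore satisfies Assumption \ref{a:driver}, it is semiconcave or $C^{1,1}$ whenever $f$ is, and $|G^{-1}F|\leq K$.

The following linearisation is standard \cite{Royer,CF}. It applies to both $f$ and $\tilde f$.

\begin{lemma}\label{l:linear}
Let $p,p'$ be square integrable predictable processes on a bounded interval. There is an admissible $\bQ$ under which $\int(f(p)-f(p'))dt-\int(p-p')dM$ is a martingale.
\end{lemma}
\begin{proof}
Write $f(Z,U)-f(Z',U)=\langle b,Z-Z'\rangle$ with $b$ parallel to $Z-Z'$ and $|b|\leq K$. Let $\gamma^+$ equal $C_2(1\wedge|y|)$ where $U\geq U'$ and $C_1(1\wedge|y|)$ elsewhere. Define $\gamma^-$ by the opposite choice. Then $f(Z',U)-f(Z',U')$ lies between the two numbers $\int\gamma^\pm(U-U')d\nu$. So it equals $\int\gamma(U-U')d\nu$ for a predictable convex combination $\gamma$ of $\gamma^\pm$.

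Under the corresponding $\bQ$ the process is a local martingale. Its supremum is in $L^2(\bP)$, hence in $L^1(\bQ)$.
\end{proof}

\begin{lemma}\label{l:energy}
Let $Y$ be bounded, with $dY_t=-D_tdt+p_tdM_t$ and $|D_t|\leq K|p_t|+d_t$. For every admissible $\bQ$ and every $a\in\bR$,
\[
\bE^\bQ\int_j^{j+1}|p_t|^2dt\leq C\,\bE^\bQ\Big[(Y_{j+1}-a)^2+\int_j^{j+1}d_t^2\,dt\Big].
\]
\end{lemma}
\begin{proof}
Under $\bQ$ the drift of $Y$ is bounded by $C|p|+d$, and its predictable bracket grows at rate at least $(1+C_1)|p|^2$. For a large constant $\Lambda$,
\[
2|Y-a|(C|p|+d)\leq\tfrac12(1+C_1)|p|^2+\Lambda(Y-a)^2+d^2.
\]
Apply It\^o's formula to $e^{\Lambda(t-j)}(Y_t-a)^2$, localise, and take expectations. The localisation can be removed because $Y$ is bounded.
\end{proof}

\subsection{Finite horizon BSDEs}

Let $\cC$ be the space of continuous functions on $H$ of linear growth. For $\psi\in\cC$, start $X$ from $x$ at time $s$, and solve the BSDE with driver $f$ and terminal value $\psi(X_t)$. Write $S^\theta_{s,t}\psi(x)=Y_s$. By existence, uniqueness and $L^2$-stability for Lipschitz BSDEs \cite{BBP,CE}, this function is continuous in $(\theta,x)$, and $Y_\tau=S^\theta_{\tau,t}\psi(X_\tau)$. The operators preserve $\cC$, commute with the addition of constants, and satisfy
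\[
S^\theta_{s,\tau}S^\theta_{\tau,t}=S^\theta_{s,t},\qquad S^\theta_{s+1,t+1}=S^{\theta+\rho}_{s,t}.
\]
If $\psi$ is bounded then so is $Y$, by Lemma \ref{l:linear} with $p'=0$.

\begin{lemma}\label{l:remove}
The operator $S^\theta_{0,t}$ is unchanged if $(X,f)$ is replaced by $(R^x,\tilde f)$.
\end{lemma}
\begin{proof}
By truncation and stability we may take $\psi$ bounded. Under an admissible measure $\bP'$, the process $W'=W+\int G^{-1}F\,ds$ is a Wiener process, and $X$ solves the linear equation driven by $(W',N)$. Hence $(W',N)$ and $(W,N)$ generate the same filtration. Written in terms of $W'$, the BSDE has driver $\tilde f$. Its solution is square integrable under $\bP'$ by Lemma \ref{l:energy}, and uniqueness gives the claim.
\end{proof}

Define
\[
V_n(\theta,x)=S^\theta_{0,n}0\,(x),\qquad a_n(\theta)=V_n(\theta,0),\qquad g_n(\theta)=a_{n+1}(\theta)-a_n(\theta+\rho).
\]

\begin{theorem}\label{t:estimates}
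Let Assumptions \ref{a:forward} and \ref{a:driver} hold.
\begin{enumerate}[(i)]
\item The $g_n$ are uniformly Lipschitz, $[V_n]_1\leq C$, and
\[
[V_{n+1}-V_n]_1+\sup|g_{n+1}-g_n|\leq Ce^{-cn}.
\]
\item If $f$ is semiconcave, then $\Delta_ha_n\leq Cn|h|^2$.
\item If $f$ is $C^{1,1}$, then $|\Delta_hg_n|\leq C|h|^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use $(R^x,\tilde f)$, so that all phases share one forward process. Let $(Y^\theta,p^\theta)$ be the solution on $[0,n]$ with zero terminal value. Then $Y^\theta$ is bounded and $Y^\theta_j=V_{n-j}(\theta+j\rho,R^x_j)$.

\medskip\noindent\textbf{Step 1:} Lemma \ref{l:linear} with $p'=0$ shows that $\psi_n=V_n$ satisfies (\ref{almost}) with $\eta=Kn_0$. Applied to the solutions with horizons $n+1$ and $n$, it shows that $\psi_n=V_{n+1}-V_n$ satisfies (\ref{almost}) with $\eta=0$. Proposition \ref{p:contract} with $r=1$ gives all of (i) except the Lipschitz bound.

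Now apply Lemma \ref{l:energy} with $a=a_{n-j-1}(\theta+(j+1)\rho)$. Since $|Y^\theta_{j+1}-a|\leq C(1+|R^x_{j+1}|)$, Lemma \ref{l:moment} gives
\begin{equation}\label{en1}
\bE^\bQ\int_j^{j+1}|p^\theta_t|^2dt\leq C(1+|x|^2)
\end{equation}
for all $\theta$, all $j<n$ and \emph{every} admissible $\bQ$.

\medskip\noindent\textbf{Step 2:} Let $\psi_n(\theta,x)=V_n(\theta+h,x)-V_n(\theta,x)$. Linearise $\tilde f(\theta_t+h,\cdot)$ between $p^{\theta+h}$ and $p^\theta$. The remaining difference of the drivers is at most $K|h|(1+|p^\theta|)$. By (\ref{en1}), condition (\ref{almost}) holds with $r=1$ and $\eta=C|h|$. Hence
\[
[\psi_n]_1+\sup_\theta|g_n(\theta+h)-g_n(\theta)|\leq C|h|,
\]
which completes (i).

Apply Lemma \ref{l:energy} to $Y^{\theta+h}-Y^\theta$, with $d=K|h|(1+|p^\theta|)$ and $a=\psi_{n-j-1}(\theta+(j+1)\rho,0)$. For every admissible $\bQ$ we obtain
\begin{equation}\label{en2}
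\bE^\bQ\int_j^{j+1}|p^{\theta+h}_t-p^\theta_t|^2dt\leq C|h|^2(1+|x|^2).
\end{equation}

\medskip\noindent\textbf{Step 3:} Put $p^\pm=p^{\theta\pm h}$, and let $D_t$ be the left side of (\ref{semi}) for $\tilde f$ along these processes. The process $Y^{\theta+h}+Y^{\theta-h}-2Y^\theta$ has integrand $2(\bar p-p^\theta)$ and driver
\[
D_t+2\big(\tilde f(\theta_t,\bar p_t)-\tilde f(\theta_t,p^\theta_t)\big).
\]
Lemma \ref{l:linear} for the pair $(\bar p,p^\theta)$ gives an admissible $\bQ$ with
\[
\Delta_hV_n(\theta,x)=\bE^\bQ\Big[\Delta_hV_{n-i}(\theta+i\rho,R^x_i)+\int_0^iD_t\,dt\Big],\qquad i\leq n.
\]
If $f$ is semiconcave, (\ref{en1}) and (\ref{en2}) give $\bE^\bQ\int_0^iD_tdt\leq Ci|h|^2(1+|x|^2)$. Taking $i=n$ and $x=0$ proves (ii).

If $f$ is $C^{1,1}$, the same bound holds for $|D_t|$. Then $\psi_n=\Delta_hV_n$ satisfies (\ref{almost}) with $r=2$ and $\eta=C|h|^2$, and Proposition \ref{p:contract} proves (iii).
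\end{proof}

\subsection{Ergodic BSDEs}

By Theorem \ref{t:estimates}(i) we can define
\[
g=\lim_ng_n,\qquad w=\lim_n(V_n-a_n),\qquad\lambda=\int_{\bT^k}g.
\]
The function $g$ is Lipschitz, and $w$ is continuous with $|w|\leq C(1+|x|)$. Letting $n\to\infty$ in
$S^\theta_{0,1}[(V_n-a_n)(\theta+\rho,\cdot)]=(V_{n+1}-a_{n+1})(\theta,\cdot)+g_n(\theta)$ gives
\begin{equation}\label{cocycle}
S^\theta_{0,1}[w(\theta+\rho,\cdot)]=w(\theta,\cdot)+g(\theta).
\end{equation}
Moreover,
\begin{equation}\label{sum}
a_n(\theta)=\sum_{j=0}^{n-1}g_{n-1-j}(\theta+j\rho),\qquad |V_n(\theta,x)-\Sigma_ng(\theta)|\leq C(1+|x|).
\end{equation}
In particular $V_n/n\to\lambda$ for every $\rho$.

By a \emph{solution} of the EBSDE we mean a c\`adl\`ag adapted $Y$, a predictable $p=(Z,U)$ that is square integrable on bounded intervals, and a constant, which together satisfy (\ref{EBSDE}) and (\ref{growth}).

\begin{proposition}\label{p:equiv}
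Under Assumptions \ref{a:forward} and \ref{a:driver} the following are equivalent.
\begin{enumerate}[(a)]
\item The EBSDE has a solution for some $(\theta,x)$.
\item The function $g$ is a coboundary.
\item There is $v:\bT\times\bT^k\times H\to\bR$, continuous in $(\theta,x)$ and with $|v|\leq C(1+|x|)$, such that for every $(\theta,x)$ the EBSDE has a solution with $Y_t=v(t,\theta_t,X_t)$.
\end{enumerate}
In this case $|V_n(\theta,x)-\lambda n|\leq C(1+|x|)$, and the constant in every solution is $\lambda$. The family of solutions in (c) is unique up to adding one constant to $Y$.
\end{proposition}
\begin{proof}
Let $(Y,p,\lambda')$ be a solution. Lemma \ref{l:linear} gives admissible measures $\bQ_n$ with
\[
V_n(\theta,x)-\lambda'n=Y_0-\bE^{\bQ_n}Y_n.
\]
The right side is bounded, by (\ref{growth}) and Lemma \ref{l:moment}. By (\ref{sum}) and Lemma \ref{l:GH}, $\lambda'=\lambda$ and (b) holds. The bound on $V_n-\lambda n$ follows from (b) and (\ref{sum}).

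Now let $g-\lambda=\varphi-\varphi(\cdot+\rho)$ and put $v_0=w+\varphi$. By (\ref{cocycle}),
\begin{equation}\label{fixed}
S^\theta_{0,1}[v_0(\theta+\rho,\cdot)]=v_0(\theta,\cdot)+\lambda.
\end{equation}
So the BSDEs on $[0,n]$ with driver $f-\lambda$ and terminal value $v_0(\theta_n,X_n)$ have consistent solutions. They have the form in (c), with
\[
v(t,\theta+\rho t,x)=S^\theta_{t,1}[v_0(\theta+\rho,\cdot)](x)-\lambda(1-t),\qquad0\leq t\leq1.
\]
Clearly (c) implies (a).

If $v'$ is another function as in (c), then $v'(0,\cdot,\cdot)$ also satisfies (\ref{fixed}). By Lemmas \ref{l:remove} and \ref{l:linear}, the constant sequence $\psi_n=v_0-v'(0,\cdot,\cdot)$ satisfies (\ref{almost}) with $\eta=0$. By Proposition \ref{p:contract} it is independent of $x$ and invariant under the rotation, hence constant. The two solutions differ by this constant at integer times, and so at all times.
\end{proof}

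\begin{theorem}\label{t:exist}
Let $k=1$ and let Assumptions \ref{a:forward} and \ref{a:driver} hold. The conditions of Proposition \ref{p:equiv} are satisfied in each of the following cases:
\begin{enumerate}[(i)]
\item $f$ is semiconcave and $\sum_jq_{j+1}/q_j^2<\infty$;
\item $f$ is $C^{1,1}$ and $\sum_j(q_{j+1}/q_j^2)^2<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to show that the numbers $\hat\varphi(m)=\hat g(m)/(1-e(m\rho))$, $m\neq0$, are absolutely summable.

\medskip\noindent\textbf{Step 1:} Put $s=1$ in case (i) and $s=2$ in case (ii). We claim that
\begin{equation}\label{divisors}
\sum_{m\geq1}\big(m^2\|m\rho\|\big)^{-s}<\infty.
\end{equation}
Split the range $q_j\leq m<q_{j+1}$ into blocks $lq_j\leq m<(l+1)q_j$, $l\geq1$. By (\ref{cf}), the points $m\rho$ from one block are $1/(2q_j)$-separated in $\bT$, and lie at distance at least $1/(2q_{j+1})$ from $0$. The sum of $\|m\rho\|^{-s}$ over a block is therefore at most $C(q_{j+1}^s+q_j^s\log(2q_j))$. Multiplying by $(lq_j)^{-2s}$ and summing over $l$ gives
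\[
C\big((q_{j+1}/q_j^2)^s+q_j^{-s}\log(2q_j)\big),
\]
which is summable in $j$.

In case (ii), Theorem \ref{t:estimates}(iii) gives $g''\in L^\infty$, so $\sum m^4|\hat g(m)|^2<\infty$. Cauchy--Schwarz and (\ref{divisors}) finish the proof. The remaining steps treat case (i).

\medskip\noindent\textbf{Step 2:} By Theorem \ref{t:estimates}(ii), the function $Cnh^2-\Delta_ha_n$ is nonnegative. Its Fourier coefficients are thus bounded by its integral $Cnh^2$, that is, $4\sin^2(\pi mh)|\hat a_n(m)|\leq Cnh^2$. Taking $h=1/(2m)$ gives
\[
|\hat a_n(m)|\leq Cn/m^2,\qquad m\neq0.
\]

\medskip\noindent\textbf{Step 3:} The functions $g_i-g$ are uniformly Lipschitz and bounded by $Ce^{-ci}$. Split their Fourier series at $|m|=J=\lceil e^{ci}\rceil$. Cauchy--Schwarz and Parseval's identity give
\[
\sum_{m\neq0}|\hat g_i(m)-\hat g(m)|\leq C\big(J^{1/2}e^{-ci}+J^{-1/2}\big)\leq Ce^{-ci/2}.
\]
Hence $B(m)=\sum_{i\geq0}|\hat g_i(m)-\hat g(m)|$ is summable over $m\neq0$.

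\medskip\noindent\textbf{Step 4:} Taking Fourier coefficients in (\ref{sum}), we get for every $n$
\[
|\hat\varphi(m)|\,|1-e(nm\rho)|=\Big|\hat g(m)\sum_{j<n}e(jm\rho)\Big|\leq|\hat a_n(m)|+B(m).
\]
Choose $n=\lceil1/(4\|m\rho\|)\rceil$. Then $n\|m\rho\|\in[\frac14,\frac34]$, so $|1-e(nm\rho)|\geq1$. By Step 2,
\[
|\hat\varphi(m)|\leq\frac{C}{m^2\|m\rho\|}+B(m).
\]
This is summable by Steps 1 and 3.
\end{proof}

\begin{remark}
Replacing $Y$ by $-Y$ gives (i) for semiconvex drivers as well. Both sums converge if $q_{j+1}=O(q_j^{2-\epsilon})$ for some $\epsilon>0$, which holds for almost every $\rho$. Both diverge for the Diophantine numbers with $q_{j+1}\asymp q_j^2$. If $q_{j+1}\asymp q_j^2/j$, only the second converges.
\end{remark}

\subsection{Size of the remainder}

With more frequencies, Theorem \ref{t:estimates} still controls the growth of $V_n-\lambda n$.

\begin{proposition}\label{p:rate}
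Let Assumptions \ref{a:forward} and \ref{a:driver} hold, and let $\rho$ be badly approximable. Put $r=1$, or $r=2$ if $f$ is semiconcave. For $n\geq2$,
\[
|V_n(\theta,x)-\lambda n|\leq C(1+|x|)+
\begin{cases}Cn^{1-r/k},&k>r,\\ C\log n,&k=r.\end{cases}
\]
\end{proposition}
\begin{proof}
Let $O_n$ be the oscillation of $\Sigma_ng$ on $\bT^k$. Its mean is $\lambda n$, so by (\ref{sum}) it suffices to bound $O_n$. Let $\theta^*$ minimise $a_n$. Then
\[
a_n(\theta^*+h)-a_n(\theta^*)\leq Cn|h|^r.
\]
For $r=1$ this follows from (\ref{sum}). For $r=2$ the left side is at most $\Delta_ha_n(\theta^*)$.

Given $\theta$, choose $0\leq j\leq n/2$ such that $\theta+j\rho$ is within $Cn^{-1/k}$ of $\theta^*$. We have
\[
\Sigma_ng(\theta)-\Sigma_ng(\theta+j\rho)=\Sigma_jg(\theta)-\Sigma_jg(\theta+n\rho)\leq O_j.
\]
Since $|a_n-\Sigma_ng|\leq C$, it follows that $O_n\leq\max_{j\leq n/2}O_j+Cn^{1-r/k}$. Iteration gives the result.
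\end{proof}

\section{Counterexamples}

We first list functions that are not coboundaries. We then show that each of them is the cost per period of a scalar EBSDE with an autonomous driver, up to a factor and a coboundary.

\subsection{Functions that are not coboundaries}

This subsection uses the classical Riesz product methods of Sidon and of Salem and Zygmund (see \cite{Zygmund}). We claim no novelty for it, and give proofs for completeness.

\begin{lemma}\label{l:riesz}
Let $r\in\{1,2\}$. Let $m_j\in\bZ^k\setminus\{0\}$ and $\delta_j=\|m_j\cdot\rho\|$ satisfy
\begin{equation}\label{sparse}
|m_{j+1}|\geq4|m_j|,\qquad\delta_{j+1}\leq\delta_j/4,\qquad\sum_{j\geq2}\frac{3^j}{|m_j|^r\delta_{j-1}}<\infty.
\end{equation}
If $g$ is a coboundary and $|\hat g(m)|\leq C|m|^{-r}$ for $m\neq0$, then $\sum_j|\hat g(m_j)|/\delta_j<\infty$.
\end{lemma}
\begin{proof}
Let $g-\int g=\varphi-\varphi(\cdot+\rho)$, so that $|\hat\varphi(m)|\asymp|\hat g(m)|/\|m\cdot\rho\|$. Consider the sums $m=\sum_i\epsilon_im_i$ with $\epsilon_i\in\{-1,0,1\}$. They are distinct by (\ref{sparse}). Call such a sum mixed if it has at least two nonzero terms. There are at most $3^j$ mixed sums with largest index $j$, and they satisfy $|m|\geq\frac23|m_j|$ and $\|m\cdot\rho\|\geq\frac23\delta_{j-1}$. Hence the sum $T$ of $|\hat\varphi(m)|$ over all mixed $m$ is finite.

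The product $\prod_{j\leq J}\big(1+\cos(2\pi m_j\cdot\theta+\arg\hat\varphi(m_j))\big)$ is a probability density. Integrating $\varphi$ against it gives $\sum_{j\leq J}|\hat\varphi(m_j)|\leq2\sup|\varphi|+T$.
\end{proof}

\begin{proposition}\label{p:bad}
\begin{enumerate}[(i)]
\item If $k=1$ and $\sum q_{j+1}/q_j^2=\infty$, then no continuous $g$ for which $m^2|\hat g(m)|$ has a finite positive limit is a coboundary.
\item If $k=1$ and $\sum(q_{j+1}/q_j^2)^2=\infty$, some $C^{1,1}$ function is not a coboundary.
\item If $k\geq1$, some Lipschitz function is not a coboundary.
\item If $k\geq2$, some $C^{1,1}$ function is not a coboundary.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $m_1<m_2<\dots$ list those $q_l\geq64$ for which $q_{l+1}\geq q_l^{3/2}$. The other indices contribute a finite amount to both series. We have $m_{j+1}\geq8m_j$, and (\ref{cf}) gives
\[
\delta_j\geq\frac1{2m_{j+1}},\qquad\delta_{j+1}\leq m_{j+1}^{-3/2}\leq\frac1{8m_{j+1}}.
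\]
So (\ref{sparse}) holds with $r=2$. If $m_j=q_l$, then $(m_j^2\delta_j)^{-1}\geq q_{l+1}/q_l^2$. Lemma \ref{l:riesz} now proves (i).

(ii) With the same $m_j$, the sequence $(m_j^2\delta_j)^{-1}$ is not in $\ell^2$. Choose a nonnegative $(c_j)\in\ell^2$ with $\sum c_j/(m_j^2\delta_j)=\infty$, and put
\[
\Pi_J=\prod_{j\leq J}\big(1+ic_j\cos(2\pi m_j\cdot\theta)\big),\qquad|\Pi_J|^2\leq\prod_j(1+c_j^2)<\infty.
\]
The functions $\operatorname{Im}\Pi_J$ have mean zero, and coefficient $c_j/2$ at $m_j$ for $j\leq J$. Let $\Xi\in L^\infty$ be their weak-$*$ limit, and solve $g''=\Xi$ on $\bT$. By Lemma \ref{l:riesz}, $g$ is not a coboundary.

(iii) and (iv) Put $r=1$ and $r=2$ respectively. We may assume $k=r$. Indeed, if a function of the first $r$ coordinates is a coboundary on $\bT^k$, then averaging over the other coordinates shows that it is one on $\bT^r$.

The set of $m$ with $\|m\cdot\rho\|\leq C|m|^{-r}$ is infinite. Any sequence in it that grows fast enough satisfies (\ref{sparse}). Take $c_j=1/j$. It suffices to find $g$ with bounded derivatives of order $r$ and $|\hat g(m_j)|\asymp c_j|m_j|^{-r}$. For $r=1$, solve $g'=\Xi$.

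For $r=2$, put
\[
\Xi_j=c_j\cos(2\pi m_j\cdot\theta)\operatorname{Re}\Pi_{j-1},\qquad g=\sum_j|m_j|^{-2}\Xi_j.
\]
Then $\sum_{j\leq J}\Xi_j=\operatorname{Im}\Pi_J$ and $\hat g(m_j)=c_j/(2|m_j|^2)$. Let $\tau$ be a limit point of the directions $m/|m|$ as $|m|\to\infty$ in our set. Given $m_1,\dots,m_{j-1}$, choose $m_j$ so large, and with direction so close to $\tau$, that
\[
\sup\big||m_j|^{-2}\nabla^2\Xi_j+4\pi^2\Xi_j\,\tau\otimes\tau\big|\leq2^{-j}.
\]
The Hessians of the partial sums of $g$ equal $-4\pi^2\operatorname{Im}\Pi_J\,\tau\otimes\tau+O(1)$. They are uniformly bounded, so $g\in C^{1,1}$.
\end{proof}

\subsection{A scalar model}

From now on in this section,
\begin{equation}\label{model}
H=\bR,\qquad A=-1,\qquad G=1,\qquad\nu(dy)=\mathbf 1_{\{1\leq|y|\leq4\}}\,dy.
\end{equation}
The generator of the linear equation is
\[
\cL\psi(x)=\tfrac12\psi''(x)-x\psi'(x)+\int\big(\psi(x+y)-\psi(x)\big)\nu(dy),
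\]
and it preserves parity. We will store the phase in the odd part of the value function. The driver reads it through $U$ and charges a cost that is even in $x$, so the cost does not disturb what is read.

Let $P:\bT\times\bT^k\to\bR^d$ be smooth. Choose smooth odd functions $\beta=(\beta_1,\dots,\beta_d)$ supported in $\{2<|x|<3\}$, orthonormal in $L^2(\bR)$, and with $\int\beta(x)\arctan x\,dx=0$. Write $\partial=\partial_t+\rho\cdot\nabla_\theta$ and define
\begin{equation}\label{defF}
\begin{gathered}
v_1(t,\theta,x)=\arctan x+\epsilon P(t,\theta)\cdot\beta(x),\qquad f_0=-\cL\arctan,\\
F=-\epsilon\,\frac{\partial P\cdot\beta+P\cdot\cL\beta}{\partial_xv_1}.
\end{gathered}
\end{equation}
Fix $\epsilon>0$ so small that $\partial_xv_1>0$ and $|\partial_xF|\leq1/2$. Then $F$ is smooth, odd in $x$, and zero for $|x|\geq7$, so Assumption \ref{a:forward} holds. The function $f_0$ is bounded and smooth, and
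\begin{equation}\label{odd}
\partial v_1+\cL v_1+F\partial_xv_1+f_0=0.
\end{equation}

Fix nonzero smooth functions $\chi,\zeta$ with values in $[0,1]$, where $\chi$ is even and supported in $[-1,1]$, and $\zeta$ has compact support in $(0,1)$. For a Lipschitz $\Phi:\bR^d\to\bR$ define the autonomous driver
\begin{equation}\label{deff}
f(x,z,u)=f_0(x)+\kappa\chi(x)\,\Phi\Big(\frac1\epsilon\int u(y)\beta(x+y)\nu(dy)\Big).
\end{equation}
We choose $\kappa>0$ so small that $|f(u)-f(u')|\leq\frac12\int|u-u'|d\nu$. Then Assumption \ref{a:driver} holds with $C_2=-C_1=1/2$.

\begin{lemma}\label{l:realise}
There is a smooth $\bar\chi:\bT^k\to(0,\infty)$, not depending on $\Phi$, with the following property. If
\begin{equation}\label{product}
\Phi(P(t,\theta+\rho t))=\zeta(t)\Theta(\theta)\qquad(0\leq t\leq1,\ \theta\in\bT^k),
\end{equation}
then $V_n(\theta,0)=\kappa\Sigma_n(\bar\chi\Theta)(\theta)+O(1)$, uniformly in $n$ and $\theta$.
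\end{lemma}
\begin{proof}
\textbf{Step 1:} Fix $\theta$ and $n$, and put
\[
v_2(t,x)=\kappa\,\bE\Big[\int_t^n\Phi(P(s,\theta_s))\chi(X_s)\,ds\,\Big|\,X_t=x\Big].
\]
This function is even in $x$, because $F$ is odd and $L$ is symmetric. The coefficients are smooth with bounded derivatives, so $v_2$ is a classical solution of
\begin{equation}\label{even}
\partial_tv_2+\cL v_2+F\partial_xv_2+\kappa\chi\Phi(P)=0.
\end{equation}
Let $\psi(t,x)=v_1(t,\theta_t,x)+v_2(t,x)$. If $|x|\leq1$ and $\beta(x+y)\neq0$, then $1<|y|<4$. Also, $\beta$ is orthogonal to $\arctan$ and to all even functions. So for $|x|\leq1$,
\[
\int\big(\psi(t,x+y)-\psi(t,x)\big)\beta(x+y)\nu(dy)=\int_\bR\psi(t,\xi)\beta(\xi)\,d\xi=\epsilon P(t,\theta_t).
\]
The driver evaluated along $\psi$ is therefore $f_0+\kappa\chi\Phi(P)$ for all $x$. By (\ref{odd}), (\ref{even}) and It\^o's formula, $\psi(t,X_t)$ solves the BSDE with driver (\ref{deff}) and terminal value $v_1(n,\theta_n,X_n)$. Since $v_1$ is bounded, Lemma \ref{l:linear} gives $V_n(\theta,0)=v_2(0,0)+O(1)$.

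\medskip\noindent\textbf{Step 2:} Let $X^\theta$ start from $0$ at time $0$ with phase $\theta$. For $t\in[0,1]$ put $\chi_j(t,\theta)=\bE\chi(X^{\theta-j\rho}_{j+t})$. By (\ref{product}),
\[
v_2(0,0)=\kappa\sum_{j<n}\Theta(\theta+j\rho)\int_0^1\zeta(t)\chi_j(t,\theta+j\rho)\,dt.
\]
The drift of $X$ has $x$-derivative at most $-1/2$, so solutions with the same phase and noise approach each other at rate $e^{-t/2}$. Conditioning on the first unit of time gives $|\chi_{j+1}-\chi_j|\leq Ce^{-j/2}$. Let $\chi_\infty$ be the limit. The stated expansion holds with $\bar\chi(\theta)=\int_0^1\zeta(t)\chi_\infty(t,\theta)dt$.

Each $\theta$-derivative of $X^\theta$ solves a linear ODE with coefficient at most $-1/2$. By induction on the order, its forcing term is bounded by a deterministic constant. So each $\theta$-derivative of $\chi_j$ is bounded uniformly in $j$ and $t$, and $\bar\chi$ is smooth.

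It remains to prove positivity. By Lemma \ref{l:moment}, $X_{j+t-1}$ lies in a fixed compact interval with probability at least $1/2$. For $x$ in that interval, $\bE\chi(R^x_1)\geq c$, since $R^x_1$ has an independent Gaussian component. Girsanov's theorem and Cauchy--Schwarz, as in Lemma \ref{l:overlap}, transfer this bound to $X$ with a smaller constant. Hence $\chi_j\geq c>0$ for $j\geq1$, and $\bar\chi>0$.
\end{proof}

\begin{theorem}\label{t:universal}
For every $\rho$ there is a smooth drift $F$, analytic in $(t,\theta)$ and compactly supported in $x$, such that the model (\ref{model}) has the following property. For every Lipschitz $g_*:\bT^k\to\bR$ there are $\kappa>0$ and an autonomous driver satisfying Assumption \ref{a:driver} with
\[
\sup_{n,\theta}|V_n(\theta,0)-\kappa\Sigma_ng_*(\theta)|<\infty.
\]
If $g_*$ is semiconcave, the driver can be taken concave in $p$. If $g_*$ is $C^{1,1}$, it can be taken both concave and $C^{1,1}$.
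\end{theorem}
\begin{proof}
Use (\ref{defF}) with the embedding
\[
P(t,\theta)=\big(e(t),e(\theta_1),\dots,e(\theta_k)\big)\in\mathbb C^{k+1}=\bR^{2k+2},
\]
where $\theta_1,\dots,\theta_k$ are now the coordinates of $\theta$. Put $\Theta=g_*/\bar\chi$ and $\Gamma(t,\theta)=\zeta(t)\Theta(\theta-\rho t)$ for $0\leq t\leq1$. This defines a function on $\bT\times\bT^k$, because $\zeta$ vanishes near $0$ and $1$.

Near the image of $P$, the arguments of the complex coordinates give a smooth left inverse of $P$. Compose $\Gamma$ with it and multiply by a smooth nonnegative cutoff equal to $1$ on the image. This gives a compactly supported $\Phi_0$ with $\Phi_0\circ P=\Gamma$. Smooth substitutions and multiplication by smooth nonnegative functions preserve each of the three regularity classes. So $\Phi_0$ is Lipschitz, semiconcave or $C^{1,1}$ when $g_*$ is.

Now set
\[
\Phi(\xi)=\Phi_0(\xi)-\Lambda\big(\sqrt{1+|\xi|^2}-\sqrt{k+2}\big).
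\]
The bracket vanishes on the image of $P$. It is convex, has bounded first and second derivatives, and is uniformly convex near the support of $\Phi_0$. Thus $\Phi$ is Lipschitz and satisfies (\ref{product}). It has a Lipschitz gradient if $g_*\in C^{1,1}$, and it is concave for large $\Lambda$ if $g_*$ is semiconcave. The driver (\ref{deff}) inherits these properties, and Lemma \ref{l:realise} applies.
\end{proof}

\subsection{The classification}

Call $\rho$ \emph{good} for a class of drivers if the EBSDE has a solution whenever Assumptions \ref{a:forward} and \ref{a:driver} hold and $f$ is in that class.

\begin{theorem}\label{t:main}
Let $k\geq1$, and let $1,\rho_1,\dots,\rho_k$ be rationally independent.
\begin{enumerate}[(i)]
\item $\rho$ is not good for the class of all drivers.
\item $\rho$ is good for semiconcave drivers if and only if $k=1$ and $\sum_jq_{j+1}/q_j^2<\infty$.
\item $\rho$ is good for $C^{1,1}$ drivers if and only if $k=1$ and $\sum_j(q_{j+1}/q_j^2)^2<\infty$.
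\end{enumerate}
Whenever $\rho$ is not good, the scalar model of Theorem \ref{t:universal} has an autonomous driver in the class for which there is no solution for any $(\theta,x)$. In (ii) and (iii) this driver is concave.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{t:exist}. In every other case, Proposition \ref{p:bad} gives a function $g_*$ of the required regularity that is not a coboundary. For (ii) with $k=1$, take $g_*(\theta)=\theta^2-\theta$ on $[0,1]$. It is semiconcave on $\bT$, and $\hat g_*(m)=1/(2\pi^2m^2)$ for $m\neq0$.

Take the driver that Theorem \ref{t:universal} gives for $g_*$. If the EBSDE had a solution for some $(\theta,x)$, Proposition \ref{p:equiv} would make $V_n(\theta,0)-\lambda n$ bounded. Then $\kappa\Sigma_ng_*(\theta)-\lambda n$ would be bounded, contradicting Lemma \ref{l:GH}.
\end{proof}

The same model shows that the powers in Proposition \ref{p:rate} cannot be lowered for any frequency vector. We do not claim that the logarithmic bound for $k=r$ is sharp.

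\begin{proposition}
Let $r\in\{1,2\}$ and $k>r$, and let $0<\epsilon_n\to0$. For every $\rho$, the scalar model has an autonomous driver satisfying Assumption \ref{a:driver}, concave and $C^{1,1}$ if $r=2$, such that
\[
\limsup_{n\to\infty}\frac{|V_n(0,0)-\lambda n|}{\epsilon_n\,n^{1-r/k}}=\infty.
\]
\end{proposition}
\begin{proof}
Choose $m\neq0$ with $|m|\leq Cn^{1/k}$ and $\|m\cdot\rho\|\leq1/(6n)$. The function $\cos(2\pi m\cdot\theta)$ has $C^r$ norm at most $Cn^{r/k}$, and is at least $1/2$ at $j\rho$ for $0\leq j<n$. So the functional $g_*\mapsto\Sigma_ng_*(0)$ has norm at least $cn^{1-r/k}$ on the mean-zero functions in $C^r(\bT^k)$.

By the Banach--Steinhaus theorem, $\Sigma_ng_*(0)/(\epsilon_nn^{1-r/k})$ is unbounded for some such $g_*$. Apply Theorem \ref{t:universal}, and note that $\lambda=\kappa\int g_*=0$.
\end{proof}

\section{Applications}

\subsection{Ergodic control with two seasons}

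Let $\mathcal A$ be a finite set of actions. Action $a$ has running cost $\ell^a(t,\theta,x)$, and changes the measure through kernels $b^a(t,\theta,x)$ and $\gamma^a(t,\theta,x,\cdot)$ that obey the admissibility bounds. Suppose that $(\ell^a,b^a,\gamma^a)$, as a map into $\bR\times E$, is bounded, continuous, and uniformly $C^{1,1}$ in $\theta$. The Hamiltonian
\[
f=\min_{a\in\mathcal A}\Big\{\ell^a+\langle b^a,z\rangle+\int\gamma^a(y)u(y)\nu(dy)\Big\}
\]
satisfies Assumption \ref{a:driver}. It is also semiconcave: use the action that is optimal at $(\theta,\bar p)$ in the other two terms of (\ref{semi}), and compute as in (\ref{Fterm}). Taking expectations in the BSDE under the controlled measure shows that $V_n$ is the least expected cost over $[0,n]$.

Let Assumption \ref{a:forward} hold, with $k=1$ and $\sum q_{j+1}/q_j^2<\infty$. By Theorem \ref{t:exist} the EBSDE has a quasi-periodic Markovian solution, and the optimal cost is $\lambda n+O(1+|x|)$. A control that attains the minimum along this solution has expected cost $\lambda n+Y_0-\bE^\bQ Y_n$, where $\bQ$ is its measure. It is therefore within $C(1+|x|)$ of the optimum at every horizon.

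\subsection{An example with two actions}

The condition on $\rho$ cannot be weakened, even for two actions and smooth data. Let $k=d=1$ in Section 5.2, and take
\[
P(t,\theta+\rho t)=\zeta(t)\sin(2\pi\theta)(1+\cos2\pi\theta)\quad(0\leq t\leq1),\qquad\Phi(\xi)=-|\xi|.
\]
Then (\ref{deff}) is the Hamiltonian of a problem with running cost $f_0$. The controller picks $a\in\{-1,1\}$, and the jump intensity is multiplied by $1+a\kappa\epsilon^{-1}\chi(x)\beta(x+y)$.

Here $\Theta(\theta)=-|\sin2\pi\theta|(1+\cos2\pi\theta)$, which has a single corner, at $\theta=0$. So $(\bar\chi\Theta)''$ is a nonzero point mass plus a bounded function. By the Riemann--Lebesgue lemma, $m^2|\widehat{\bar\chi\Theta}(m)|$ has a finite positive limit. Combining Lemma \ref{l:realise} and Proposition \ref{p:bad}(i) as in Theorem \ref{t:main}, and using Theorem \ref{t:exist} for the converse, we find that this EBSDE has a solution if and only if
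\[
\sum_j\frac{q_{j+1}}{q_j^2}<\infty.
\]

\begin{remark}
Theorem \ref{t:exist} uses the fact that $A$ and $G$ do not depend on $\theta$, through Lemma \ref{l:remove}. If they are allowed to, the conditions of Theorem \ref{t:main} remain necessary, but we have not proved that they are sufficient.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AGK} S.~Armstrong, A.~Gloria and T.~Kuusi. Bounded correctors in almost periodic homogenization. arXiv:1509.08390, 2015.

\bibitem{BBP} G.~Barles, R.~Buckdahn and E.~Pardoux. Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics}, 60:57--83, 1997.

\bibitem{Cassels} J.~W.~S. Cassels. \emph{An Introduction to Diophantine Approximation}. Cambridge University Press, 1957.

\bibitem{CE} S.~N. Cohen and R.~J. Elliott. \emph{Stochastic Calculus and Applications}. Birkh\"auser, second edition, 2015.

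\bibitem{CF} S.~N. Cohen and V.~Fedyashov. Ergodic BSDEs with jumps and time dependence. arXiv:1406.4329, 2014.

\bibitem{DHT} A.~Debussche, Y.~Hu and G.~Tessitore. Ergodic BSDEs under weak dissipative assumptions. \emph{Stochastic Process. Appl.}, 121:407--426, 2011.

\bibitem{FHT} M.~Fuhrman, Y.~Hu and G.~Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. \emph{SIAM J. Control Optim.}, 48:1542--1566, 2009.

\bibitem{GH} W.~H. Gottschalk and G.~A. Hedlund. \emph{Topological Dynamics}. American Mathematical Society, 1955.

\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, 2011.

\bibitem{HL} P.~Hellekalek and G.~Larcher. On Weyl sums and skew products over irrational rotations. \emph{Theoret. Comput. Sci.}, 65:189--196, 1989.

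\bibitem{Herman} M.~R. Herman. Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. \emph{Publ. Math. IH\'ES}, 49:5--233, 1979.

\bibitem{HTZ} B.~Hu, S.~N.~T. Tu and J.~Zhang. Polynomial convergence rate for quasi-periodic homogenization of Hamilton--Jacobi equations and application to ergodic estimates. arXiv:2405.11516, 2024.

\bibitem{HMR} Y.~Hu, P.-Y. Madec and A.~Richou. A probabilistic approach to large time behavior of mild solutions of HJB equations in infinite dimension. \emph{SIAM J. Control Optim.}, 53:378--398, 2015.

\bibitem{LLT} X.~Lin, M.~Lise and N.~Touzi. Path-dependent ergodic optimal control and backward stochastic differential equations. arXiv:2606.06757, 2026.

\bibitem{LS} P.-L. Lions and P.~E. Souganidis. Correctors for the homogenization of Hamilton--Jacobi equations in the stationary ergodic setting. \emph{Comm. Pure Appl. Math.}, 56:1501--1524, 2003.

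\bibitem{MZ} C.~Ma and H.~Zhao. Ergodic stochastic optimal control problems. arXiv:2608.15243, 2026.

\bibitem{Royer} M.~Royer. Backward stochastic differential equations with jumps and related non-linear expectations. \emph{Stochastic Process. Appl.}, 116:1358--1376, 2006.

\bibitem{TZZ} S.~N.~T. Tu, J.~Zhang and S.~Zhu. Convergence rate of Birkhoff average for toral quasi-periodic rotations and applications. arXiv:2608.02489, 2026.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\bibitem{Zygmund} A.~Zygmund. \emph{Trigonometric Series}. Cambridge University Press, second edition, 1959.

\end{thebibliography}

\end{document}
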